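# Accuracy Limits of Cumulant Expansions in Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wilsonian treatment of Gaussian process regression by Howard, Jefferson, Maiti and Ringel describes non-Gaussian features through their fourth cumulants, and suggests continuing to higher orders. We determine how much any such improvement can gain in the worst case. For kernels with $K(x,x)\le1$ and ridge $\sigma^2>0$, the spectrum and the feature cumulants up to even order $r$ fix the dataset-averaged predictor to accuracy $(\sqrt{1+\sigma^2}-\sigma)^r$, up to factors depending only on $\sigma$. Convergence is much slower in the regime of neural scaling laws. Consider ridgeless regression with eigenvalues of order $k^{-1-\alpha}$, targets matched to the prior, and features whose weight is spread evenly over the inputs at every scale. The same information then fixes the learning curve to relative accuracy $O(r^{-2/\alpha}\log^{2+\alpha}r)$, uniformly in the dataset size. The exponent $2/\alpha$ is optimal. We construct two distributions of $\pm1$-valued features with identical $r$-dimensional marginals whose learning curves differ by a relative amount of order $r^{-2/\alpha}$ at all large dataset sizes.

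## I. Introduction

Wide neural networks in the lazy regime perform Gaussian process (GP) regression, and their learning curves are often predicted well from the kernel spectrum and the target alone [2–4]. Such predictions effectively treat the kernel eigenfunctions, or features, as Gaussian random variables under the data measure. Howard, Jefferson, Maiti and Ringel [1] recast this as a renormalization group (RG) flow, in which unlearnable modes are absorbed into the ridge. They then include the fourth cumulants of the features through an Edgeworth expansion, and find that the ridge becomes input dependent. They propose higher orders as a route to notions of relevance and universality.

One line of rigorous work establishes the Gaussian prediction when quadratic forms of the features concentrate [6, 7]. Another obtains decay rates under much weaker conditions, but only up to constant or logarithmic factors [8, 9]. A third exhibits models in which two moments do not suffice [10–13]. On the RG side, Ref. [14] classifies interactions added to the large-ridge action as relevant or irrelevant. Datasets with matched low-order cumulants have also been used to probe neural network training [15]. To our knowledge, none of these works determines the accuracy attainable at a given cumulant order.

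Here we ask how far apart two regression problems can be if they have the same spectrum and the same joint feature cumulants up to order $r$. Any prediction computed from this information, however it is resummed, errs by at least half that distance on one of the two problems. The fourth-cumulant flow of [1], followed by the equivalent kernel approximation, is such a prediction with $r=4$.

For bounded kernels at positive ridge, the largest possible distance decays geometrically in $r$, and we find the exact rate in sec. III. Since the flow generates a ridge of its own, one might expect geometric convergence to survive when the bare ridge vanishes. We show that it does not. In sec. IV we consider ridgeless regression with a power-law spectrum and matched targets. Under a flatness condition on the features, order $r$ fixes the prefactor of the scaling law $\eta^{-\alpha}$ to accuracy $r^{-2/\alpha}$, up to logarithms of $r$. In sec. V we construct an example attaining $r^{-2/\alpha}$. Its features are signs, so the local ridge $\sum_{k>\kappa}\lambda_k\phi_k(x)^2$ is exactly constant in $x$ at every cutoff $\kappa$. The slow convergence comes from rare pairs of inputs that nearly coincide in feature space.

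The proofs use several known ideas. Replacing one sample at a time under matched moments is Lindeberg's method, cf. [16]. The duality between moment matching and polynomial approximation, including the Chebyshev construction we use, comes from functional estimation [17, 18]. A similar contrast between geometric and algebraic rates appears in the estimation of learnability from few samples [19]. Our splitting into low and high modes in appendix A follows [20].

## II. Dataset averages in feature space

Let $K(x,x')=\sum_k\lambda_k\phi_k(x)\phi_k(x')$ be a bounded kernel, with $\lambda_k>0$ and the $\phi_k$ orthonormal under the data measure. As in [1], we replace $x$ by the random sequence $\varphi=(\phi_k(x))_k$, whose distribution $P$ we call the *feature law*. Conversely, any law with $\int\varphi_k\varphi_q\,dP=\delta_{kq}$ can serve as the data measure for the linear kernel $\sum_k\lambda_k\varphi_k\varphi'_k$.

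Throughout, $r\ge2$ is even. We write $P\sim_rQ$ if all joint cumulants of order at most $r$ agree, or equivalently all joint moments of order at most $r$.

Following [1, 5], the dataset $X$ consists of $n$ independent draws from $P$, where $n$ is Poisson with mean $\eta$. Put $\Lambda=\operatorname{diag}(\lambda_k)$ and $\psi=\Lambda^{1/2}\varphi$, so that $\|\psi\|^2=K(x,x)$. Define

$$
S=\sum_{i=1}^n\psi_i\psi_i^\top,\qquad G=\sigma^2(S+\sigma^2)^{-1},\qquad \Gamma=\Lambda^{1/2}G\Lambda^{1/2}. \tag{1}
$$

At $\sigma=0$, $G$ is the orthogonal projector onto $\ker S$. The operator $\Gamma$ is the posterior covariance of the GP modes. We write $\bar G_P$ and $\bar\Gamma_P$ for the dataset averages. Our observables are

$$
\bar f=\Lambda^{1/2}(I-\bar G_P)\Lambda^{-1/2}y,\qquad \mathcal E_P(\eta)=\operatorname{tr}\bar\Gamma_P . \tag{2}
$$

The first is the average predictor for a target with coefficients $y$. Thus $1-\bar G_{kk}$ is the learned fraction of mode $k$. The operator norm $\|\bar G_P-\bar G_Q\|$ is the largest distance between the two average predictors over unit targets, both measured in the norm $\|\Lambda^{-1/2}\cdot\|$. The second observable is the learning curve. At $\sigma=0$ it is the mean squared test error for the matched targets $y_k=\pm\sqrt{\lambda_k}$, averaged over independent signs.

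For a test point $\varphi$, let $v=\varphi^\top\Gamma\varphi$ and $w=\|\Gamma\varphi\|^2$, so that $w\le\|\Gamma\|v$. Adding this point to the data changes $G$ to

$$
G^+=G-\frac{G\psi\psi^\top G}{\sigma^2+v}, \tag{3}
$$

with $0/0=0$. Since $0\preceq\Gamma\preceq\Lambda$, the vector $\Gamma^{1/2}\varphi$ is a bounded linear function of $\psi$, even though $\varphi$ need not lie in $\ell^2$. The polynomials in $\varphi$ used below are therefore bounded pointwise limits of polynomials in finitely many features, and moment matching applies to them.

We use two standard identities for Poisson samples [21, chs. 4 and 19]. The Mecke formula states that, for $\Phi\ge0$,

$$
E\sum_i\Phi(X\setminus\varphi_i,\varphi_i)=\eta\,E\!\int\Phi(X,\varphi)\,dP .
$$

Next, let $E_t$ average over datasets drawn from $P_t=(1-t)P+tQ$. For bounded $\Phi$,

$$
\frac{d}{dt}E_t\Phi(X)=\eta\,E_t\!\int[\Phi(X\cup\varphi)-\Phi(X)]\,d(Q-P).
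$$

Combined with (3), this gives, for any symmetric trace-class $B$,

$$
\operatorname{tr}B(\bar G_P-\bar G_Q)=\eta\int_0^1\!dt\;E_t\!\int\frac{\psi^\top GBG\psi}{\sigma^2+v}\,d(Q-P)(\varphi). \tag{4}
$$

If $P\sim_rQ$, we may subtract from the integrand any polynomial in $\varphi$ of degree at most $r$. Its coefficients may depend on the dataset.

## III. Truncating the cumulants at finite ridge

We begin with the simpler case of a positive bare ridge.

**Theorem 1.** *Let $\sigma>0$ and $\varrho=\sqrt{1+\sigma^2}-\sigma$. Let $\delta_r(\sigma)$ be the supremum of $\|\bar G_P-\bar G_Q\|$ over all $\eta$, all spectra, and all feature laws $P\sim_rQ$ under which $K(x,x)\le1$. Then*

$$
\frac{\varrho^{\,r}}{(1+\varrho^2)^2}\;\le\;\delta_r(\sigma)\;\le\;(1+\sigma^{-2})^2\varrho^{\,r}. \tag{5}
$$

The ratio of the two bounds tends to one as $\sigma\to\infty$. For example, the uncertainty left by fourth cumulants is asymptotic to $1/(16\sigma^4)$.

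*Proof of the upper bound.* Let $N=r/2$, and let $T_N$ be the Chebyshev polynomial. Define a polynomial $F$ of degree $N-1$ by

$$
1-(\sigma^2+v)F(v)=\frac{T_N(1-2v)}{T_N(1+2\sigma^2)} .
$$

Since $T_N(1+2\sigma^2)=(\varrho^r+\varrho^{-r})/2$, we have $|(\sigma^2+v)^{-1}-F(v)|\le2\varrho^r/\sigma^2$ for $v\in[0,1]$.

Apply (4) with $B=aa^\top$, where $\|a\|=1$, and subtract the degree-$r$ polynomial $(a^\top G\psi)^2F(v)$. The laws $P$, $Q$ and $P_t$ have the same second moments, so

$$
|a^\top(\bar G_P-\bar G_Q)a|\le\frac{4\varrho^r}{\sigma^2}\sup_t\,\eta E_t\!\int(a^\top G\psi)^2dP_t=\frac{4\varrho^r}{\sigma^2}\sup_tE_t\sum_i(a^\top G_{-i}\psi_i)^2 .
$$

Here $G_{-i}$ omits point $i$, and we used the Mecke formula. By (3),

$$
G_{-i}\psi_i=\big(1+\psi_i^\top G_{-i}\psi_i/\sigma^2\big)\,G\psi_i .
$$

The sum is therefore at most $(1+\sigma^{-2})^2a^\top GSGa$. Finally, $GSG=\sigma^2G(I-G)\preceq\sigma^2I/4$.

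*Proof of the lower bound.* For $z>1$, the best uniform approximation of $1/(z-x)$ on $[-1,1]$ by polynomials of degree $j$ has error $(z-\sqrt{z^2-1})^j/(z^2-1)$ [22]. Take $z=1+2\sigma^2$ and $x=1-2\tau$. By duality, there are probability measures $\nu_\pm$ on $[0,1]$ with equal moments up to degree $N-1$, such that the numbers $x_\pm=\int\sigma^2(\sigma^2+\tau)^{-1}d\nu_\pm$ satisfy

$$
x_+-x_-=\frac{\varrho^{\,r-2}}{1+\sigma^2}=\frac{4\varrho^r}{(1+\varrho^2)^2}.
$$

Let the first feature $\varphi_1$ take the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Under $P$, draw $\tau$ from $\nu_+$ if $\varphi_1\ne0$, and from $\nu_-$ otherwise. Under $Q$, exchange $\nu_+$ and $\nu_-$. The marginal law of $\tau$ is the same in both cases, with mean $\bar\tau>0$. Add $M$ further features $\varphi_k=\sqrt{\tau/\bar\tau}\,\varepsilon_k$, where the $\varepsilon_k$ are independent fair signs. For $\eta>2\sigma^2$, set

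$$
\lambda_1=\sigma^2/\eta,\qquad\lambda_2=\dots=\lambda_{M+1}=(1-2\lambda_1)\bar\tau/M .
$$

The features are orthonormal and $K(x,x)\le1$.

A monomial with an odd exponent has mean zero under both laws. An even monomial without $\varphi_1$ depends only on $\tau$. An even monomial of degree at most $r$ containing $\varphi_1$ involves $\tau$ to a power at most $N-1$. Hence $P\sim_rQ$.

As $M\to\infty$ at fixed $\eta$, the Gram matrix of the last $M$ modes tends to $(1-2\lambda_1)\operatorname{diag}(\tau_i)$. Consequently

$$
G_{11}\longrightarrow\Big(1+\lambda_1\sum_i\frac{\varphi_{i1}^2}{\sigma^2+(1-2\lambda_1)\tau_i}\Big)^{-1}.
$$

As $\eta\to\infty$, this tends in probability to $1/(1+x_+)$ under $P$ and to $1/(1+x_-)$ under $Q$. Since $0\le G_{11}\le1$, the means converge too. As $x_\pm\le1$, the limits differ by at least $(x_+-x_-)/4$. ∎

In this example the input-dependent ridge of [1] describes the limit exactly. The error comes from expanding the inverse of that ridge in cumulants, so one could remove it by keeping the local ridge exactly. The obstruction we study next remains even when the local ridge is a known constant.

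## IV. Cumulants and neural scaling laws

From now on $\sigma=0$, and the eigenvalues are nonincreasing with

$$
b^{-1}\le k^{1+\alpha}\lambda_k\le b \tag{6}
$$

for some $\alpha>0$ and $b\ge1$. We call a feature law *flat* if, almost surely and for every $m\ge1$,

$$
\sum_{k\le m}\varphi_k^2\le bm,\qquad\sum_{k\ge m}\lambda_k\varphi_k^2\ge b^{-1}\sum_{k\ge m}\lambda_k . \tag{7}
$$

This is a version of the regularity conditions in [8], and it places no independence requirement on the features. It holds for all $\pm1$-valued features. With a suitable $b$, it also holds for dot-product kernels satisfying (6) with uniform data on a sphere, since $\sum\phi_k^2$ over each eigenspace is then constant.

The symbols $\lesssim$ and $\asymp$, and the positive constants $c$ and $A$, depend only on $\alpha$ and $b$, and on the parameter $p$ below when it is present. The values of $c$ and $A$ may change between lines. Summing over dyadic blocks, (7) gives

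$$
\sum_{k\ge m}\lambda_k\varphi_k^2\asymp m^{-\alpha}. \tag{8}
$$

Thus the local ridge is comparable to its mean at every cutoff. We write $\mathsf I$ for the law of independent fair signs, and $\ell=\eta^{-1-\alpha}$ for the eigenvalue scale at the learnability threshold.

**Theorem 2.** *Let $\sigma=0$, assume (6), and let $P\sim_rQ$ be flat. For all $\eta\ge1$, we have $\mathcal E_P(\eta)\asymp\eta^{-\alpha}$ and*

$$
|\mathcal E_P-\mathcal E_Q|\le\|\bar\Gamma_P-\bar\Gamma_Q\|_{\rm tr}\lesssim r^{-2/\alpha}(\log r)^{2+\alpha}\,\eta^{-\alpha}. \tag{9}
$$

*If also $P,Q\ge(1-p)\mathsf I$ as measures for some $p\in(0,1)$, and $\eta\ge r$, then the logarithm can be dropped.*

**Theorem 3.** *Let $\sigma=0$, assume (6), and fix $p\in(0,1)$. For every $r$ there are feature laws $P\sim_rQ$ on $\{\pm1\}^{\mathbb N}$, symmetric under $\varphi\to-\varphi$ and satisfying $P,Q\ge(1-p)\mathsf I$, such that*

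$$
\mathcal E_Q(\eta)-\mathcal E_P(\eta)\asymp r^{-2/\alpha}\eta^{-\alpha}\qquad\text{for all }\eta\ge Ar^{4+4/\alpha}. \tag{10}
$$

For signs, $P\sim_rQ$ means that any $r$ features have the same joint distribution under both laws. The same pair works at every large dataset size, and both laws lie within total variation distance $p$ of independent features.

Together, the theorems show that the cumulant order needed to guarantee relative accuracy $\delta$ for all flat laws is $\delta^{-\alpha/2}$, up to logarithms. We prove Theorem 2 here and Theorem 3 in sec. V.

### A. Two properties of the posterior

To approximate the integrand of (4) by a polynomial, we must control both unusually small posterior variances and unusually large eigenvalues of $\Gamma$.

**Lemma 1.** *For any dataset of $n$ points, any flat $P$ and any $\delta>0$, we have $P(v\le\delta)\lesssim(n+1)\delta^{1/\alpha}$.*

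*Proof.* The variance $v$ is the squared distance from $\psi$ to the span of the $\psi_i$. Deleting the coordinates below $m$ gives

$$
v\ge\|\psi_{\ge m}\|^2-\|\Pi\psi_{\ge m}\|^2,
$$

where $\Pi$ projects onto the span of the truncated data. By (8), the first term is at least $2cm^{-\alpha}$. The second has mean at most $n\lambda_m$. Markov's inequality gives $P(v\le cm^{-\alpha})\lesssim n/m$. If $\delta\le c$, take $m=\lfloor(c/\delta)^{1/\alpha}\rfloor$. Otherwise the claim is trivial. ∎

**Lemma 2.** *Let the data be drawn from a flat law, with $\eta\ge1$.*

*(a) There is a constant $A_0$ with the following property. For $L\ge1$, put $\mu_L=A_0L^{1+\alpha}\ell$, and let $H_L$ be the spectral projector of $\Gamma$ on $(\mu_L,\infty)$. Then $E\operatorname{rank}H_L\lesssim\eta e^{-cL}$.*

*(b) Suppose the data include a Poisson sample of mean $(1-p)\eta$ from $\mathsf I$. Then $\|\Gamma\|\lesssim\ell$ on an event $\mathcal G_0$ that depends only on this sample and has probability $1-O(e^{-c\eta})$.*

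The proof is in appendix A. We also note that $\Lambda-\Gamma$ is positive and has rank at most $n$. Hence

$$
\lambda_{k+n}\le(k\text{-th eigenvalue of }\Gamma)\le\lambda_k . \tag{11}
$$

### B. Proof of the upper bound

Lemma 2(a) gives

$$
E\operatorname{tr}\Gamma H_L=\mu_L\,E\operatorname{rank}H_L+\int_L^\infty E\operatorname{rank}H_{L'}\,d\mu_{L'}\lesssim\eta^{-\alpha}e^{-cL}. \tag{12}
$$

By (11),

$$
\sum_{k>n}\lambda_k\le\operatorname{tr}\Gamma\le\sum_k\min(\lambda_k,\mu_1)+\operatorname{tr}\Gamma H_1 .
$$

Since $n\le2\eta$ with probability at least $\frac12$, this proves $\mathcal E_P\asymp\eta^{-\alpha}$.

Now fix $t$ and a symmetric operator $B$ with $\|B\|\le1$. Let $\mathbb E$ and $\mathbb P$ refer to a dataset from $P_t$ and an independent test point from $(P+Q)/2$. Both laws are flat. By Lemma 1,

$$
\mathbb P(v\le\delta\eta^{-\alpha})\lesssim\delta^{1/\alpha}\qquad(\delta>0). \tag{13}
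$$

In particular $v>0$ almost surely. Apply (4) to $\Lambda^{1/2}B\Lambda^{1/2}$. Its integrand is

$$
g=z^\top\Gamma^{1/2}B\,\Gamma^{1/2}z,\qquad z=\Gamma^{1/2}\varphi/\sqrt v,\qquad\|z\|=1 .
$$

*Step 1: removing the large eigenvalues.* Let $\pi_L=\|H_Lz\|^2\le1$. By orthonormality, $\mathbb E[v\pi_L]=E_t\operatorname{tr}\Gamma H_L$. Splitting at $v=\delta\eta^{-\alpha}$ and using (12) and (13), we get

$$
\mathbb E\pi_L\lesssim\delta^{1/\alpha}+e^{-cL}/\delta .
$$

Take $\delta=e^{-cL/2}$, and then integrate over the spectrum as in (12). With a smaller $c$, this yields

$$
\mathbb E\pi_L\lesssim e^{-cL},\qquad\mathbb E\|\Gamma^{1/2}H_Lz\|^2\lesssim\ell e^{-cL}. \tag{14}
$$

Put $\Gamma'=\Gamma(I-H_L)$ and define the quadratic forms

$$
v'=\varphi^\top\Gamma'\varphi=v(1-\pi_L),\qquad w'=\varphi^\top\Gamma'B\Gamma'\varphi .
$$

Then $|w'|\le\mu_Lv'$. Splitting $z$ into $H_Lz$ and $(I-H_L)z$ gives

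$$
\Big|g-\frac{w'}{v}\Big|\le2\sqrt{\mu_L}\,\|\Gamma^{1/2}H_Lz\|+\|\Gamma^{1/2}H_Lz\|^2,\qquad\Big|\frac{w'}{v}-\frac{w'}{v'}\Big|\le\mu_L\pi_L .
$$

By (14), $\mathbb E|g-w'/v'|\lesssim\mu_Le^{-cL}$.

The form $v'$ has a deterministic bound. Indeed, $\Gamma'\preceq\mu_LI$ and $\Gamma'\preceq\Lambda$. With $m=\lceil\eta/L\rceil$, it follows that

$$
v'\le2\mu_L\sum_{k<m}\varphi_k^2+2\sum_{k\ge m}\lambda_k\varphi_k^2\le V:=A(L/\eta)^\alpha .
$$

*Step 2: approximating $1/v'$.* Fix the integer $q=\lfloor1/\alpha\rfloor+1$, and let $M=\lfloor r/(2q)\rfloor+1$. The relation

$$
J(\sin^2\theta)=\Big(\frac{\sin M\theta}{M\sin\theta}\Big)^{2q}
$$

defines a polynomial $J$ of degree $q(M-1)\le r/2$. It satisfies $J(0)=1$, and $0\le J(x)\le\min\{1,(M^2x)^{-q}\}$ on $[0,1]$. Therefore

$$
F(\varphi)=w'\,\frac{1-J(v'/V)}{v'}
$$

is a polynomial in $\varphi$ of degree at most $r$, and $|w'/v'-F|\le\mu_LJ(v'/V)$.

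We have $v'\ge v/2$ unless $\pi_L>\frac12$. Since $q>1/\alpha$, summing (13) over dyadic ranges of $v$ gives

$$
\mathbb EJ(v'/V)\le2\,\mathbb E\pi_L+\mathbb E\min\Big\{1,\Big(\frac{2V}{M^2v}\Big)^q\Big\}\lesssim e^{-cL}+\eta\Big(\frac V{M^2}\Big)^{1/\alpha}\lesssim e^{-cL}+Lr^{-2/\alpha}.
$$

*Step 3: conclusion.* Subtract $F$ in (4). Then

$$
|\operatorname{tr}B(\bar\Gamma_P-\bar\Gamma_Q)|\le2\eta\sup_t\mathbb E|g-F|\lesssim\eta^{-\alpha}L^{1+\alpha}\big(e^{-cL}+Lr^{-2/\alpha}\big).
$$

Taking $L=A\log r$ and the supremum over $B$ proves (9).

If $P,Q\ge(1-p)\mathsf I$, choose instead a constant $L$ so large that $H_L=0$ on $\mathcal G_0$. On that event $\pi_L=0$, so the terms $e^{-cL}$ are absent. Off that event, take $F=0$ and use $|g|\le\lambda_1$. The resulting bound is $O(r^{-2/\alpha}\eta^{-\alpha}+\eta e^{-c\eta})$, and the second term is absorbed when $\eta\ge r$. This proves Theorem 2. ∎

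## V. A matching example: noisy Walsh features

Polynomials of degree $r$ resolve the posterior variance down to a fraction $r^{-2}$ of its typical size. Lemma 1 allows a fraction $r^{-2/\alpha}$ of the inputs to fall below this resolution. We now construct data for which this happens at every scale.

### A. The construction

Let $u=(u_0,u_1,\dots)$ be independent fair signs, with law $du$. For $k=\sum_jk_j2^j\ge1$ written in binary, the Walsh function is $W_k(u)=\prod_ju_j^{k_j}$. For $\tau\in[0,1]$, let $\mathsf W_\tau$ be the law of

$$
\varphi_k=\varepsilon_0\,\varepsilon_k\,W_k(u).
$$

Here $\varepsilon_0$ is a fair sign, the $\varepsilon_k$ with $k\ge1$ are signs of mean $\sqrt{1-\tau}$, and all these variables are independent. Thus each input is a prototype $W(u)$ corrupted at noise level $\tau$, and $\mathsf W_1=\mathsf I$.

For a finite set $\mathcal S$ of modes, the mean of $\prod_{k\in\mathcal S}\varphi_k$ vanishes unless $|\mathcal S|$ is even and $\prod_{k\in\mathcal S}W_k\equiv1$. In that case it equals $(1-\tau)^{|\mathcal S|/2}$. The features are therefore orthonormal, and their moments up to order $2N$ are polynomials in $\tau$ of degree at most $N$. The global sign $\varepsilon_0$ does not affect $\Gamma$, $v$ or $w$, and we omit it below.

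We next choose two distributions of noise levels. For even $N\ge2$, let

$$
\tau_j=\tfrac14\Big[N^{-2}+(1-N^{-2})\sin^2\frac{\pi j}{2N}\Big],\qquad j=0,\dots,N .
$$

These are the extremal points of $T_N$, transplanted to $[1/(4N^2),1/4]$. Let $a_j$ be the value at $0$ of the $j$-th Lagrange polynomial for these nodes. The signed measure

$$
\nu=\delta_0-\sum_ja_j\delta_{\tau_j}
$$

annihilates all polynomials of degree at most $N$.

The $a_j$ alternate in sign, as do the values $\pm1$ of the transplanted $T_N$ at the nodes. Hence

$$
\sum_j|a_j|=T_N\Big(\frac{1+N^{-2}}{1-N^{-2}}\Big)=\cosh\big(2N\operatorname{artanh}N^{-1}\big)<5 .
$$

So $\nu=Z(\nu_+-\nu_-)$, where $\nu_\pm$ are mutually singular probability measures and $1\le Z\le3$. For a small constant $\epsilon\in(0,\frac12]$ to be chosen, set

$$
\begin{aligned}
P&=(1-p)\,\mathsf I+p(1-\epsilon)\,\mathsf W_0+p\epsilon\!\int\mathsf W_\tau\,d\nu_-(\tau),\\
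Q&=(1-p)\,\mathsf I+p(1-\epsilon)\,\mathsf W_0+p\epsilon\!\int\mathsf W_\tau\,d\nu_+(\tau).
\end{aligned} \tag{15}
$$

Then $P\sim_{2N}Q$. We call the data points from the three components *generic*, *clean* and *marked*, respectively. Under $P_t$ they form three independent Poisson samples. The number $n_*$ of marked points has mean at most $\epsilon\eta$.

The measure $\nu$ acts with a definite sign on the rational functions that will arise.

**Lemma 3.** *For $s>0$, let*

$$
h_s(\tau)=\frac{(1-\tau)s}{(1-\tau)s+\tau},\qquad D(s)=\int h_s\,d\nu .
$$

*Then $0\le D(s)\le2\exp\big(-\frac12N\sqrt{\min(s,1)}\big)$. Moreover, $D(s)\ge\frac12$ for $s\le1/(40N^2)$.*

*Proof.* The interpolation remainder of $1/(a+\tau)$ at the nodes $\tau_j$ is $\frac1{a+\tau}\prod_j\frac{\tau_j-\tau}{\tau_j+a}$. For $s\ne1$, the function $h_s$ differs by a constant from $\frac1{1-s}\frac a{a+\tau}$, with $a=s/(1-s)$. Evaluating the remainder at $0$ gives

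$$
D(s)=(1-s)^N\prod_{j=0}^N\frac{\tau_j}{\tau_j+s(1-\tau_j)} .
$$

This extends to $s=1$ by continuity, and it is nonnegative because $N$ is even.

Let $s\le1$. Each factor is at most $1$, and at most $4/7$ if $\tau_j\le s$. Since $\tau_j\le(j+1)^2/N^2$, at least $\lfloor N\sqrt s\rfloor$ nodes qualify, which gives the upper bound. For $s>1$, each factor multiplied by $s-1$ is at most $1/3$, so $D\le3^{-N}$.

Finally, $h_s(0)=1$ and $0\le h_s(\tau_j)\le s/\tau_j\le4N^2s$. Hence $D(s)\ge1-20N^2s$. ∎

### B. Near coincidences

For $m=2^j$, a *cell of level $m$* is a set obtained by fixing $u_0,\dots,u_{j-1}$. There are $m$ such cells, each of measure $1/m$, and every $W_k$ with $k<m$ is constant on each of them. Let $O_m$ be the union of the level-$m$ cells that contain a clean data point. Put

$$
v_0(u)=W(u)^\top\Gamma W(u),\qquad w_0(u)=\|\Gamma W(u)\|^2 .
$$

By Lemma 1, $v_0>0$ almost everywhere.

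If $u_i$ is a clean data point, then $\Gamma W(u_i)=0$. If $u$ lies in its level-$m$ cell, then $W(u)-W(u_i)$ is supported on $k\ge m$. Since $\Gamma\preceq\Lambda$,

$$
v_0\lesssim m^{-\alpha}\quad\text{on }O_m . \tag{16}
$$

The next lemma gives an approximate converse, and shows that a second clean point in an occupied cell teaches very little. In the rest of the proof, constants do not depend on $N$, $\epsilon$ or $t$.

**Lemma 4.** *Let the data be drawn from $P_t$, with $\eta\ge1$. There are constants $c_0,\beta>0$, a dyadic $m_0\ge\eta$ with $m_0\asymp\eta$, and an event $\mathcal G$ of probability $1-O(e^{-c\eta})$ on which $n\le2\eta$ and $\|\Gamma\|\lesssim\ell$, such that the following hold for every dyadic $m\ge m_0$.*

*(a) On $\mathcal G$, we have $v_0\ge c_0m^{-\alpha}$ outside $O_m$ and at most $8n_*$ further cells of level $m$.*

*(b) $E_t\big[1_{\mathcal G}\int_{O_m}w_0\,du\big]\lesssim(\eta/m)^{1+\beta}\,\ell\,m^{-\alpha}$.*

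Parts (a) and (b) are proved in appendices B and C.

### C. Proof of the lower bound

Equation (4) with $B=\Lambda$ gives

$$
\mathcal E_Q-\mathcal E_P=\frac{p\epsilon\eta}{Z}\int_0^1E_t\mathcal R\,dt,\qquad\mathcal R=-\int d\nu(\tau)\int\frac wv\,d\mathsf W_\tau . \tag{17}
$$

Since $|\mathcal R|\le6\lambda_1$, the complement of $\mathcal G$ contributes $O(e^{-c\eta})$ to $E_t\mathcal R$. On $\mathcal G$, the bound on $\|\Gamma\|$ and (11) give

$$
\gamma:=\operatorname{tr}\Gamma\asymp\eta^{-\alpha},\qquad\omega:=\operatorname{tr}\Gamma^2\asymp\ell\eta^{-\alpha}.
$$

*Step 1: averaging over the noise.* Let $B$ be $\Gamma$ or $\Gamma^2$, and let $B^\circ$ be its off-diagonal part. Given $u$ and $\tau$, the form $\varphi^\top B\varphi$ has mean $(1-\tau)W^\top BW+\tau\operatorname{tr}B$ and variance

$$
4\tau(1-\tau)\|B^\circ W\|^2+2\tau^2\operatorname{tr}(B^{\circ})^2 .
$$

The average of this variance over $u$ is at most $3\operatorname{tr}B^2$. In particular, the conditional means of $v$ and $w$ are

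$$
\bar v=(1-\tau)v_0+\tau\gamma,\qquad\bar w=(1-\tau)w_0+\tau\omega .
$$

At $\tau=0$ there is no fluctuation. At the other atoms of $\nu$, we have $\bar v\gtrsim N^{-2}\eta^{-\alpha}$ on $\mathcal G$. Also,

$$
\Big|\frac wv-\frac{\bar w}{\bar v}\Big|\le\frac{|w-\bar w|+\|\Gamma\|\,|v-\bar v|}{\bar v}.
$$

On $\mathcal G$, the numerator has mean $O(\ell\sqrt\omega)$ under $\mathsf W_\tau$. Replacing $w/v$ by $\bar w/\bar v$ therefore changes $\mathcal R$ by $O(\ell N^2\eta^{-1/2})$.

With $s=v_0/\gamma$, we have the identity

$$
\frac{\bar w}{\bar v}=\frac\omega\gamma+\Big(\frac{w_0}{v_0}-\frac\omega\gamma\Big)h_s(\tau).
$$

Since $\nu$ annihilates constants, on $\mathcal G$ we obtain

$$
\mathcal R=\frac\omega\gamma\int D(s)\,du-\int\frac{w_0}{v_0}D(s)\,du+O(\ell N^2\eta^{-1/2}). \tag{18}
$$

*Step 2: the positive term.* Choose a dyadic $m_*\asymp\eta N^{2/\alpha}$, with the constant so large that (16) gives $s\le1/(40N^2)$ on $O_{m_*}$ whenever $\mathcal G$ holds. The expected measure of $O_{m_*}$ is

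$$
1-e^{-p(1-\epsilon)\eta/m_*}\gtrsim N^{-2/\alpha}.
$$

By Lemma 3, $D\ge\frac12$ on this set and $D\ge0$ everywhere. Hence

$$
E_t\Big[1_{\mathcal G}\frac\omega\gamma\int D(s)\,du\Big]\ge c\,\ell N^{-2/\alpha}-O(e^{-c\eta}). \tag{19}
$$

*Step 3: the negative term.* For dyadic $m\ge m_0$, put

$$
x_m=\eta/m,\qquad U_m=\{u:\;c_0(2m)^{-\alpha}\le v_0(u)<c_0m^{-\alpha}\}.
$$

We work on $\mathcal G$. On $U_m$ we have $s\gtrsim x_m^\alpha$, so $D(s)\le2\exp(-cNx_m^{\alpha/2})$.

By Lemma 4(a), $U_m\setminus O_m$ has measure at most $8n_*/m$. There we use $w_0/v_0\le\|\Gamma\|\lesssim\ell$. On $U_m\cap O_m$ we use $1/v_0\lesssim m^\alpha$ and Lemma 4(b). Together these give

$$
E_t\Big[1_{\mathcal G}\int_{U_m}\frac{w_0}{v_0}\,du\Big]\lesssim\ell\,\big(\epsilon x_m+x_m^{1+\beta}\big).
$$

Almost every $u$ outside the sets $U_m$ has $v_0\ge c_0m_0^{-\alpha}\gtrsim\gamma$, and there $D(s)\le2e^{-cN}$. For each fixed $a>0$, the dyadic sum $\sum_mx_m^a\exp(-cNx_m^{\alpha/2})$ is $O(N^{-2a/\alpha})$. Therefore

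$$
E_t\Big[1_{\mathcal G}\int\frac{w_0}{v_0}D(s)\,du\Big]\lesssim\ell\,\big(\epsilon N^{-2/\alpha}+N^{-2(1+\beta)/\alpha}\big). \tag{20}
$$

*Step 4: choice of parameters.* Combining (18)–(20) and absorbing the terms $e^{-c\eta}$, we have, uniformly in $t$,

$$
E_t\mathcal R\ge\ell N^{-2/\alpha}\Big[c-A\big(\epsilon+N^{-2\beta/\alpha}+N^{2+2/\alpha}\eta^{-1/2}\big)\Big].
$$

Fix $\epsilon$ small and $N_0$ large. Let $N$ be the least even integer with $N\ge\max(r/2,N_0)$, so that $N\asymp r$ and $P\sim_rQ$. If $\eta$ exceeds a large multiple of $r^{4+4/\alpha}$, the bracket is at least $c/2$. Equation (17) now gives the lower bound in (10). The upper bound is the last assertion of Theorem 2. This proves Theorem 3. ∎

## VI. Discussion

We have bounded what can be gained by carrying the non-Gaussian expansion of [1] to higher order. With a bounded kernel and a bare ridge, the worst-case uncertainty falls geometrically with the order. In the ridgeless scaling regime with flat features, it falls only as $r^{-2/\alpha}$, up to logarithms. The renormalized ridge does not replace the bare one, because two nearby inputs share most of the noise generated by the unlearnable modes. The gap in (10) is a fixed fraction of the learning curve at every large $\eta$. In this sense, there is no order beyond which the cumulants are irrelevant to the prefactor of the scaling law.

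The second condition in (7) cannot be dropped from Theorem 2. Take $\nu_\pm$ from sec. V, with common mean $\bar\tau$. Let $\varphi_k=\sqrt\tau\,\varepsilon_k$ with independent fair signs, where $\tau$ has law $\frac12(\nu_-+\delta_{2-\bar\tau})$ under $P$ and $\frac12(\nu_++\delta_{2-\bar\tau})$ under $Q$. These features are orthonormal and bounded by $\sqrt2$, and $P\sim_{2N}Q$. At zero ridge only the span of the data matters. The feature vector never vanishes under $P$, but it vanishes with probability at least $\frac16$ under $Q$. Hence $\mathcal E_P(\eta)=\mathcal E_{\mathsf I}(\eta)$ and $\mathcal E_Q(\eta)\ge\mathcal E_{\mathsf I}(5\eta/6)$. Since $\mathcal E_{\mathsf I}\asymp\eta^{-\alpha}$, we get $\limsup_{\eta\to\infty}\mathcal E_Q/\mathcal E_P\ge(6/5)^\alpha$ for every $N$.

Our lower bounds concern constructed feature laws. They do not rule out faster convergence under the hierarchy assumed in [1], in which higher cumulants are suppressed by increasing powers of the inverse dimension. They show that some such additional hypothesis is necessary. Our upper bounds show that the low-order cumulants contain the required information, but not that a truncated Edgeworth series extracts it. We leave open whether the logarithm in (9) can be removed for all flat laws, and what the optimal rate is when the bare ridge is comparable to $\eta^{-\alpha}$.

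## Appendix A: Large eigenvalues of the posterior covariance

We use two published estimates.

First, let $Y_i$ be independent copies of a random matrix $0\preceq Y\preceq I$, and let their number be Poisson with mean $\eta$. For real $\theta$,

$$
E\operatorname{tr}e^{\theta\sum_iY_i}\le\operatorname{tr}\exp\big(\eta(e^\theta-1)EY\big). \tag{A1}
$$

For a fixed number of independent summands, this follows from [23, Lemmas 3.4 and 5.8], with $\sum_iEY_i$ in place of $\eta EY$. The Poisson form follows by retaining each of $M$ summands with probability $\eta/M$, letting $M\to\infty$, and applying Fatou's lemma.

Second, consider an $n_1\times n_2$ matrix $\mathsf X$ with independent isotropic rows of bounded sub-Gaussian norm. With probability at least $1-2e^{-c\theta^2}$, all unit vectors $\xi$ satisfy

$$
\big|\,\|\mathsf X\xi\|-\sqrt{n_1}\,\big|\le A\sqrt{n_2}+\theta \tag{A2}
$$

[24, Theorem 5.39]. This applies, with absolute constants, to rows of independent fair signs and to their coordinates along any orthonormal family.

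We begin the proof of Lemma 2 with a deterministic observation. Summing over any subset of the data, put

$$
S_<=\sum_i\varphi_{i,\le m}\varphi_{i,\le m}^\top,\qquad S_>=\sum_i\psi_{i,>m}\psi_{i,>m}^\top .
$$

Suppose the $m\times m$ matrix $S_<$ has $j_<$ eigenvalues below $s_<$, and $S_>$ has $j_>$ eigenvalues above $s_>$. Then

$$
\Gamma\text{ has at most }j_<+j_>\text{ eigenvalues above }\lambda_m+s_>/s_< . \tag{A3}
$$

To see this, note that the nonzero eigenvalues of $\Gamma$ are those of $\Lambda$ compressed to $\ker S$. Take $\xi\in\ker S$ and put $f=\Lambda^{1/2}\xi$. Impose the $j_<+j_>$ linear conditions that $f_{\le m}$ and $\xi_{>m}$ be orthogonal to the respective exceptional eigenvectors. Since $\psi_i^\top\xi=0$ for all $i$,

$$
s_<\|f_{\le m}\|^2\le f_{\le m}^\top S_<f_{\le m}=\xi_{>m}^\top S_>\xi_{>m}\le s_>\|\xi\|^2 .
$$

Also $\|f_{>m}\|^2\le\lambda_m\|\xi\|^2$. The min–max principle gives (A3).

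*Proof of Lemma 2(a).* If $L>\eta$, then $H_L=0$ provided $A_0\ge b$. Otherwise let $m=\lceil\eta/L\rceil\le2\eta/L$.

Apply (A1) with $Y=\varphi_{\le m}\varphi_{\le m}^\top/(bm)$ and $\theta=-1$. For $s_<=\eta/2$, it gives

$$
Ej_<\le m\exp\Big[-\frac{\eta}{bm}\Big(\frac12-\frac1e\Big)\Big]\lesssim\eta e^{-cL}.
$$

By (8), $\|\psi_{>m}\|^2\le R:=Am^{-\alpha}$. For $k>m$, the numbers $t_k=(e-1)\eta\lambda_k/R$ satisfy $\sum_kt_k\lesssim\eta$ and $t_k\le A_1L$ for a constant $A_1$. Apply (A1) with $Y=\psi_{>m}\psi_{>m}^\top/R$ and $\theta=1$, first on finitely many coordinates and then by monotone convergence. This gives

$$
E\operatorname{tr}\big(e^{S_>/R}-I\big)\le\sum_{k>m}(e^{t_k}-1)\lesssim\eta e^{A_1L}.
$$

For $s_>=(A_1+1)LR$, it follows that $Ej_>\lesssim\eta e^{-L}$. Finally $\lambda_m+s_>/s_<\lesssim L^{1+\alpha}\ell$, and (A3) proves the claim. ∎

*Proof of Lemma 2(b).* We may assume $\eta$ is large. Form $S_<$ and $S_>$ from the sample from $\mathsf I$ alone. Its size lies in $[(1-p)\eta/2,\,2\eta]$ with probability $1-O(e^{-c\eta})$.

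Let $m=\lfloor c\eta\rfloor$ with $c$ small. By (A2), $S_<\succeq\frac14(1-p)\eta I$ with probability $1-O(e^{-c\eta})$. For $j\ge0$, the block of the sign matrix with columns $2^jm<k\le2^{j+1}m$ has squared norm $O(2^j\eta)$, except with probability $2e^{-c2^j\eta}$. On the intersection $\mathcal G_0$ of these events,

$$
\|S_>\|\lesssim\sum_{j\ge0}\lambda_{2^jm}\,2^j\eta\lesssim\eta^{-\alpha}.
$$

Now apply (A3) with $j_<=j_>=0$. ∎

## Appendix B: Vacant cells

Here we define $\mathcal G$ and prove Lemma 4(a). For $m=2^j$ and $0\le k<m$, we have $W_{m+k}=u_jW_k$, where $W_0=1$. The restriction of $W(u)$ to the shell $m\le k<2m$ is therefore $\pm\sqrt m\,e_C$, where $C$ is the level-$m$ cell of $u$ and the vectors $e_C$ form an orthonormal Hadamard basis of $\mathbb R^m$. Call a cell *vacant* if it contains no clean point.

Condition on the clean points and on the sizes of the three samples, with $n\le2\eta$. Let $\mathsf X$ be the matrix whose rows are the shell restrictions of the generic points, written in the basis $(e_C)$. Split its columns into $\mathsf X_{\rm vac}$ and $\mathsf X_{\rm occ}$. The second block has at most $2\eta$ columns.

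Let $m\ge m_0$, where $m_0$ is the first dyadic number above a sufficiently large multiple of $\eta$. Apply (A2), with $\theta$ a small multiple of $\sqrt m$, to the transposed sign matrix, to $\mathsf X_{\rm occ}$, and to each column of $\mathsf X$. Except with probability $O(me^{-cm})$,

$$
\mathsf X\mathsf X^\top\succeq0.9\,mI,\qquad\|\mathsf X_{\rm occ}\|^2\le0.1\,m,\qquad\|\mathsf Xe_C\|^2\le0.1\,m\quad\text{for all }C. \tag{B1}
$$

Let $\mathcal G$ be the event that $\mathcal G_0$ holds, $n\le2\eta$, and (B1) holds for all dyadic $m\ge m_0$. It has probability $1-O(e^{-c\eta})$.

On $\mathcal G$ we have $\mathsf X_{\rm vac}\mathsf X_{\rm vac}^\top\succeq0.8\,mI$. For each vacant $C$, the projector $\Pi_1$ onto the row space of $\mathsf X_{\rm vac}$ therefore satisfies

$$
\|\Pi_1e_C\|^2=(\mathsf Xe_C)^\top(\mathsf X_{\rm vac}\mathsf X_{\rm vac}^\top)^{-1}\mathsf Xe_C\le\tfrac18 .
$$

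Clean points vanish on the vacant coordinates. So the projector onto the span of all the data, restricted to these coordinates, is an orthogonal sum $\Pi_1+\Pi_2$ with $\operatorname{rank}\Pi_2\le n_*$. At most $8n_*$ vacant cells have $\|\Pi_2e_C\|^2>\frac18$.

Let $u$ lie in any other vacant cell. Discarding all but the vacant coordinates of this shell,

$$
v_0(u)=\min_{a\in\mathbb R^n}\sum_k\lambda_k\Big(W_k(u)-\sum_ia_i\varphi_{ik}\Big)^2\ge\tfrac34\,m\lambda_{2m}\ge c_0m^{-\alpha}.\qquad∎
$$

## Appendix C: Occupied cells

Here we prove Lemma 4(b). Write $x=\eta/m\le1$. Bound $1_{\mathcal G}$ by $1_{\mathcal G_0}$, which does not depend on the clean points. Then bound the integral over $O_m$ by the sum of the integrals over the cells of the clean points. The Mecke formula gives

$$
E_t\Big[1_{\mathcal G}\int_{O_m}w_0\,du\Big]\le x\,\mathbb E\big[1_{\mathcal G_0}\|\Gamma^+\Delta\|^2\big]. \tag{C1}
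$$

Here $u'$ is uniform, $u$ is uniform in the level-$m$ cell of $u'$, and both are independent of the dataset defining $\Gamma$. We have put $W'=W(u')$ and $\Delta=W(u)-W'$. The operator $\Gamma^+$ is the covariance after adding the point $W'$, so that $\Gamma^+W'=0$.

Let $\Pi_\ge$ and $\Pi_<$ be the coordinate projectors on $k\ge m$ and $k<m$. The vector $\Delta$ is supported on $k\ge m$ and has $|\Delta_k|\le2$, so $\Delta^\top\Gamma\Delta\lesssim m^{-\alpha}$. Given the cell, $u$ and $u'$ are independent and each $W_k$ with $k\ge m$ has mean zero. Hence $\mathbb E\Delta\Delta^\top=2\Pi_\ge$.

The block $\Pi_<\Gamma\Pi_\ge$ has rank at most $n$, because $\Lambda$ is diagonal and $\Lambda-\Gamma$ has rank at most $n$. Its squared operator norm is at most $\|\Gamma\|\,\|\Pi_\ge\Gamma\Pi_\ge\|\le\|\Gamma\|\lambda_m$. Averaging over $\Delta$ at fixed data therefore gives

$$
\mathbb E_\Delta\|\Gamma\Delta\|^2=2\|\Gamma\Pi_\ge\|_{\rm HS}^2\le2\sum_{k\ge m}\lambda_k^2+2n\|\Gamma\|\lambda_m .
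$$

It follows that

$$
\mathbb E\big[1_{\mathcal G_0}\|\Gamma\Delta\|^2\big]\lesssim x\,\ell\,m^{-\alpha}. \tag{C2}
$$

Let $v_1=W'^\top\Gamma W'$. By (3) and the bound $\|\Gamma W'\|^2\le\|\Gamma\|v_1$,

$$
\|\Gamma^+\Delta\|^2\le2\|\Gamma\Delta\|^2+2\|\Gamma\|\,\frac{(W'^\top\Gamma\Delta)^2}{v_1}. \tag{C3}
$$

To bound the numerator, split $W'$ at the mode $l=\lceil\sqrt{\eta m}\,\rceil$. The Cauchy–Schwarz inequality gives

$$
(W'^\top\Gamma\Delta)^2\le2l\,\|\Gamma\Delta\|^2+2\Big(\sum_{k>l}\lambda_k\Big)\Delta^\top\Gamma\Delta .
$$

With $\beta_0=\frac14\min(1,\alpha)$, (C2) now yields

$$
\mathbb E\big[1_{\mathcal G_0}(W'^\top\Gamma\Delta)^2\big]\lesssim\big(x^{1/2}+x^{\alpha/2}\big)\eta^{-\alpha}m^{-\alpha}\lesssim x^{2\beta_0}\eta^{-\alpha}m^{-\alpha}.
$$

On the event $v_1>x^{\beta_0}\eta^{-\alpha}$, the ratio in (C3) thus contributes $O(x^{\beta_0}m^{-\alpha})$ to the mean. By Lemma 1, the complementary event has probability $O(x^{\beta_0/\alpha})$. There the ratio is at most $\Delta^\top\Gamma\Delta\lesssim m^{-\alpha}$, again by Cauchy–Schwarz.

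With $\beta=\beta_0\min(1,1/\alpha)$, we conclude that $\mathbb E[1_{\mathcal G_0}\|\Gamma^+\Delta\|^2]\lesssim x^\beta\ell m^{-\alpha}$. Inserting this in (C1) proves the claim. ∎
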